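# Optimal rates and optimal confidence for regularization operators without unlabelled data

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove risk bounds for predictors built from regularization methods in kernel regression. The outputs need only have a conditional second moment bounded by a known $M^2$. For regularized least squares we obtain, with probability $1-\delta$, an oracle inequality with leading constant one and remainder of order $M^2(\mathcal N(\lambda)+\log(1/\delta))/m$. Here $\mathcal N$ is the effective dimension and $m$ is the sample size. In linear regression this removes the logarithmic factor from the distribution-free bound of Mourtada, Vaškevičius and Zhivotovskiy.

For bounded kernels we obtain the minimax excess risk $m^{-2r/(2r+s)}+\log(1/\delta)/m$, for every source exponent $r>0$ within the qualification of the method and every capacity exponent $s\in(0,1]$. Unlike Caponnetto's theorem, this needs no unlabelled examples, no constraint $r+s\ge\frac12$, and no knowledge of $r$ or $s$.

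The predictor is randomized and lies outside the hypothesis space. Its excess risk equals its squared distance to the target when the regression function is in the closure of that space.

## 1. Introduction

Let $z_i=(x_i,y_i)$, $1\le i\le m$, be independent examples with law $\rho$ on $X\times\mathbb R$, where $m\ge5$. Our only assumption on the outputs is that, for a known $M>0$,

$$\int y^2\,d\rho_{|x}(y)\le M^2\quad\text{for }\rho_X\text{-almost every }x.\tag{1}$$

In particular the regression function satisfies $|f_\rho|\le M$. The risk of a function $f$ is
$$\mathcal E(f)=\int(f(x)-y)^2d\rho=\|f-f_\rho\|_\rho^2+\mathcal E(f_\rho).$$

Let $\mathcal H$ be the separable RKHS of a measurable kernel $K$, and let $\kappa=\sup_xK(x,x)$. When $\int K(x,x)\,d\rho_X<\infty$, we write $T=\int K_x\otimes K_x\,d\rho_X$ for the covariance operator, $L_K$ for the integral operator on $\mathcal L^2(X,\rho_X)$, and $\mathcal N(\lambda)=\operatorname{Tr}[T(T+\lambda)^{-1}]$. The target $f_{\mathcal H}$ is the projection of $f_\rho$ on the closure of $\mathcal H$. It may be unbounded. We measure performance by the excess risk, which satisfies

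$$\mathcal E(f)-\mathcal E(f_{\mathcal H})=\|f-f_{\mathcal H}\|_\rho^2\qquad\text{if }f\in\mathcal H\text{ or if }f_{\mathcal H}=f_\rho.\tag{2}$$

A regularization method is a family of Borel functions $G_\lambda(\sigma)$, $0<\sigma\le\kappa$. As in [4], it is described by the constants

$$A=\sup_{\lambda,\sigma}(\sigma+\lambda)|G_\lambda(\sigma)|,\qquad B_r=\sup_{\lambda,\sigma}|1-\sigma G_\lambda(\sigma)|\,(1\vee\sigma/\lambda)^r.$$

We call the method *admissible* if $A<\infty$ and $(\sigma+\lambda)^{-1}\le G_\lambda(\sigma)\le\sigma^{-1}$. Regularized least squares (RLS), iterated Tikhonov regularization and gradient descent with step $1/\kappa$ are admissible. Any method with $A<\infty$ becomes admissible when $G_\lambda(\sigma)$ is replaced by the nearest point of that interval. The replacement increases neither $A\vee1$ nor $B_r$.

We now define the estimator $\hat f$. It depends on $M$, an admissible method, a list $\lambda_1,\dots,\lambda_L$ and an integer $J$. Write $[u]_R$ for the truncation of $u$ to $[-R,R]$, and put $n=\lfloor m/5\rfloor$.

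*Step 1: the base rule.* Given pairs $(x_i,v_i)$, $i<k$, and a test point $x$, set $x_k=x$ and $v_k=0$. The prediction at $x$ is

$$\Big[\Big(G_\lambda(T_k)\,\frac1k\sum_{i\le k}v_iK_{x_i}\Big)(x)\Big]_M,\qquad T_k=\frac1k\sum_{i\le k}K_{x_i}\otimes K_{x_i}.\tag{3}$$

Thus the test point is treated as the unlabelled examples are in [4]. For least squares this device goes back to Vovk [22] and Azoury and Warmuth [3]; see also [10].

*Step 2: the candidates.* Draw, uniformly and independently, $J$ injections $\iota_a:\{1,\dots,2n\}\to\{1,\dots,4n\}$ and $J$ masks $\eta^b\in\{0,2\}^{2n}$. For $j=(a,b,l)$, consider the sequence $(x_{\iota_a(i)},\eta_i^by_{\iota_a(i)})$, $i\le2n$. Let $g_k$ be the rule (3) with parameter $\lambda_l$, trained on its first $k-1$ terms. Set

$$h_j=\frac1n\sum_{k=n+1}^{2n}g_k,\qquad\pi_j=\frac1{8a^2b^2l^2}.$$

*Step 3: mixing.* For two candidates $h_j,h_k$ define

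$$Z_{jk}(x,y)=(h_j(x)-y)^2-(h_k(x)-y)^2+\tfrac18(h_j(x)-h_k(x))^2,$$
$$U_{jk}=\frac1n\sum_{i=4n+1}^{5n}[Z_{jk}(z_i)]_{128M^2}-\frac{384M^2}n\log\frac1{\pi_k}.$$

Choose a symmetric nonnegative matrix $p$ of total mass one, with row sums $w_j$, such that

$$\sum_jw_jU_{jk}\le\sum_{j,j'}p_{jj'}U_{jj'}\quad\text{for every }k.\tag{4}$$

This linear system is feasible by Proposition 6, and we take its solution of least Euclidean norm. The estimator is $\hat f=\sum_jw_jh_j$.

When $\kappa<\infty$, the rates are expressed through the source and capacity constants of [4],

$$C_r=\kappa^r\|L_K^{-r}f_{\mathcal H}\|_\rho,\qquad D_s=1\vee\sup_{0<\lambda\le\kappa}\sqrt{\mathcal N(\lambda)(\lambda/\kappa)^s},$$

and the exponent $\theta=2r/(2r+s)$. Caponnetto's main theorem [4, Theorem 2] bounds the quantity (2), with probability $1-3\delta$, by a constant times

$$\big(D_s^2\log^2(6/\delta)/m\big)^\theta.\tag{5}$$

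It assumes $|y|\le M$ and $r+s\ge\frac12$. It also needs at least $m(\lambda/\kappa)^{-(2-2r-s)_+}$ inputs, labelled or not, with $\lambda$ tuned to $r,s,D_s$ and $\delta$.

Section 2 states an oracle inequality for RLS. Section 3 states our improvement of (5) for general methods, together with lower bounds. The proofs occupy Sections 4 to 6.

## 2. Risk bounds for RLS

In this section $G_\lambda(\sigma)=(\sigma+\lambda)^{-1}$, and the kernel may be unbounded. We allow $\lambda=0$, with the convention $\mathcal N(0)=\dim\mathcal H$.

**Theorem 1.** *There are absolute constants $c,c_1$ with the following property. Assume (1), and let $0<\delta\le\frac12$, $J\ge\delta^{-c_1}$ and $l\le L$. If $\lambda_l>0$, assume also $\int K(x,x)\,d\rho_X<\infty$. Then, with probability at least $1-\delta$ over the sample and the draws of Step 2,*

$$\mathcal E(\hat f)\le\inf_{f\in\mathcal H}\big\{\mathcal E(f)+3\lambda_l\|f\|_{\mathcal H}^2\big\}+cM^2\,\frac{\mathcal N(\lambda_l)+\log(l/\delta)}m.\tag{6}$$

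The linear kernel with $L=1$ and $\lambda_1=0$ gives the following case.

**Corollary 1.** *Let $X=\mathbb R^d$ with an arbitrary marginal, and assume (1). If $0<\delta\le\frac12$ and $J\ge\delta^{-c_1}$, then with probability at least $1-\delta$,*

$$\mathcal E(\hat f)-\inf_{w\in\mathbb R^d}\mathcal E(\langle w,\cdot\rangle)\le cM^2\,\frac{d+\log(1/\delta)}m.$$

The closest earlier work is that of Mourtada, Vaškevičius and Zhivotovskiy [17]. They ask whether this trade-off between accuracy and confidence is attainable with no assumption on the inputs. Under (1) they obtain it with $d\log(m/d)$ in place of $d$. The high-probability bounds of [11], for bounded data and comparators of bounded norm, also contain a logarithmic factor. We know of no earlier bound without it, even for bounded outputs.

In expectation the order $M^2d/m$ was known [10, 17]. Such bounds do not yield confidence statements, because the excess risk of a predictor outside $\mathcal H$ can be negative. Indeed, truncated least squares and the Forster–Warmuth estimator can have excess risk of order $M^2$ with constant probability [17].

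Our estimator depends on $\delta$ only through the requirement on $J$. Its cost is polynomial in $m$, $J$ and $L$. The constants $c$ and $c_1$ given by the proof are large, and we make no claim of practicality.

## 3. Risk bounds for general regularization methods

**Theorem 2.** *Assume (1) and $\kappa<\infty$. Build $\hat f$ from an admissible method and the list $\lambda_l=2^{1-l}\kappa$, $1\le l\le m$. Let $r>0$ and $s\in(0,1]$ be such that $B_r$, $C_r$ and $D_s$ are finite. If $0<\delta\le\frac12$ and $J\ge\delta^{-c_1}$, then with probability at least $1-\delta$,*

$$\mathcal E(\hat f)-\mathcal E(f_{\mathcal H})\le c'\left[C_r^{2(1-\theta)}\Big(\frac{M^2D_s^2}m\Big)^\theta+(M^2+C_r^2)\frac{\log(1/\delta)}m\right],\tag{7}$$

*where $c'$ depends only on $r,s,A$ and $B_r$.*

Compared with (5), the unlabelled examples and the constraint on $r+s$ have disappeared. The outputs may have heavy tails, and the confidence term is added to the rate instead of multiplying it. The estimator does not use $r,s,C_r$ or $D_s$. Adaptation by hold-out in the semi-supervised setting was obtained in [6].

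Among results without unlabelled data, Lin, Rudi, Rosasco and Cevher [14] obtain $m^{-\theta}\log^4(6/\delta)$ for $2r+s>1$, under Bernstein moments and a condition on $f_{\mathcal H}-f_\rho$. For $2r+s\le1$ their rate is $m^{-2r}$, up to logarithms. The results of [20, 8, 24, 23] go below that threshold under embedding assumptions on the kernel and the marginal. Jun, Cutkosky and Orabona [12] need no embedding. Their bound is in expectation, for bounded outputs, $r\le\frac12$ and $f_{\mathcal H}=f_\rho$.

Identity (2) gives the following consequence.

**Corollary 2.** *In the setting of Theorem 2, suppose that $f_{\mathcal H}=f_\rho$, as happens whenever $\mathcal H$ is dense in $\mathcal L^2(X,\rho_X)$. Then (7) holds with $\|\hat f-f_{\mathcal H}\|_\rho^2$ on the left.*

The next proposition shows that the dependence of (7) on $m$ and $\delta$ is optimal. It also shows that, for $2r+s<1$, no supervised estimator satisfies Corollary 2 without its extra hypothesis. In that range one must therefore use the excess risk and leave $\mathcal H$. Both arguments are standard: compare [5] for (a), while (b) is modelled on an example of Shamir [19].

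**Proposition 1.** *Take the linear kernel on the unit ball of $\ell^2$. For $r>0$ and $s\in(0,1]$, let $\mathcal P$ be the class of laws with $|y|\le1$, $C_r\le1$ and $D_s=1$.*

*(a) Let $e^{-m}\le\delta\le\frac18$. For every estimator, with any number of unlabelled examples, there is a law in $\mathcal P$ under which the excess risk is at least $\frac1{512}\big(m^{-\theta}+\log(1/\delta)/m\big)$ with probability greater than $\delta$.*

*(b) For every estimator $\tilde f$ using only $m$ labelled examples, there is a law in $\mathcal P$ under which $\|\tilde f-f_{\mathcal H}\|_\rho^2\ge(2m)^{-2r}/32$ with probability at least $\frac14$.*

## 4. Proof of Theorem 1

We prove (6) for every admissible method, with $cA$ in place of $c$. Note that $A\ge1$, with equality for RLS. The masks will control the tails of the outputs, and the subsamples will control the tails of the comparator $f$.

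Fix $\lambda=\lambda_l$. For $\sigma>0$ put $\phi(\sigma)=\sigma G_\lambda(\sigma)$ and $\psi(\sigma)=(1-\phi(\sigma))^2/G_\lambda(\sigma)$, and let both functions vanish at $0$. Admissibility gives, for $\sigma>0$,

$$0<\phi(\sigma)\le1\wedge\frac{A\sigma}{\sigma+\lambda},\qquad\psi(\sigma)\le(\sigma+\lambda)(1-\phi(\sigma))^2\le\lambda.\tag{8}$$

We use one elementary deviation inequality. Let $(Z_k)$ be a finite square-integrable sequence adapted to a filtration $(\mathcal F_k)$, and let $\beta,\tau>0$. With probability at least $1-e^{-\tau}$,

$$\sum_k[Z_k]_{1/\beta}\le\sum_k\mathbb E[Z_k+\beta Z_k^2\mid\mathcal F_{k-1}]+\tau/\beta.\tag{9}$$

Indeed, $e^{[u]_1}\le1+u+u^2$ for all real $u$. Hence the exponential of $\beta$ times the difference of the two sums has mean at most one, and Markov's inequality applies. This use of truncation follows Catoni [7].

The first proposition is a deterministic leave-one-out bound. It is related to those of [10, 17], but keeps an extra quadratic term on the left.

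**Proposition 2.** *Let $S$ be a symmetric $k\times k$ matrix with $0\preceq S\preceq I$, and let $\Delta$ be its diagonal part. Let $\mu\in[-M,M]^k$, $\xi\in\mathbb R^k$, $v=\mu+\xi$ and $u=(S-\Delta)v$. Put $g=[u]_M$ coordinatewise, and*
$$\Xi=M^2\operatorname{Tr}S+\langle\xi,(S+\Delta)\xi\rangle.$$
*Then every $\mathbf f$ in the range of $S$ satisfies*

$$\|g-\mu\|^2-\|\mathbf f-\mu\|^2+\tfrac16\|g-\mathbf f\|^2\le\tfrac52\langle\mathbf f,(I-S)^2S^\dagger\mathbf f\rangle+24\,\Xi.$$

*Proof.* Put $a=S\mu$ and $e=u-a=S\xi-\Delta\xi-\Delta\mu$. Since $S^2\preceq S$ and $\Delta^2\preceq\Delta$,
$$\|e\|^2\le3\Xi,\qquad\|\Delta v\|^2\le\langle v,\Delta v\rangle\le2\Xi.$$
The vector $g$ is the projection of $u$ on a convex set containing $\mu$. Therefore

$$\|g-\mu\|^2+\|u-g\|^2\le\|u-\mu\|^2=\|a-\mu\|^2+2\langle a-\mu,S\xi\rangle-2\langle a-\mu,\Delta v\rangle+\|e\|^2.$$

The first cross term is at most $\frac14\langle a-\mu,S(a-\mu)\rangle+4\Xi$. In the second, write $a-\mu=(g-\mu)+(u-g)-e$. Since $\langle g-\mu,\Delta(g-\mu)\rangle\le4\Xi$, the Cauchy–Schwarz inequality gives

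$$2|\langle g-\mu,\Delta v\rangle|\le6\Xi,\qquad2|\langle u-g,\Delta v\rangle|\le\tfrac12\|u-g\|^2+4\Xi,\qquad2|\langle e,\Delta v\rangle|\le5\Xi.$$

Also $\frac16\|g-\mathbf f\|^2\le\frac12(\|u-g\|^2+\|e\|^2+\|a-\mathbf f\|^2)$. So the left side of the claim is at most $24\Xi+\Phi$, where

$$\Phi=\|a-\mu\|^2-\|\mathbf f-\mu\|^2+\tfrac12\|a-\mathbf f\|^2+\tfrac14\langle a-\mu,S(a-\mu)\rangle.$$

Expand $\Phi$ in an eigenbasis of $S$. The kernel of $S$ contributes zero. For an eigenvalue $\varphi>0$, let $f$ and $d$ be the coordinates of $\mathbf f$ and $a-\mathbf f$, and put $q=(1-\varphi)/\varphi$. The coordinate of $\mu-a$ is $q(d+f)$. Using $\varphi q\le1$, the contribution is

$$\begin{aligned}-2q(d+f)d-\tfrac12d^2+\tfrac14\varphi q^2(d+f)^2&\le-\tfrac12(1+3q)d^2-2qfd+\tfrac12\varphi q^2f^2\\&\le\Big(\frac2{1+3q}+\frac\varphi2\Big)q^2f^2\le\tfrac52\varphi q^2f^2.\end{aligned}$$

The last step uses $\varphi=1/(1+q)$. Since $\varphi q^2=(1-\varphi)^2/\varphi$, the claim follows. ∎

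Under (1), the quadratic form in $\Xi$ need not have exponential tails. The next proposition shows that, for all but exponentially rare outputs, enough masks make it small. The idea of conditioning on the exceptional set and applying the entropy chain rule comes from Marton [15].

**Proposition 3.** *Let $y_1,\dots,y_N$ be independent with $\mathbb Ey_i^2\le M^2$. Let $0\preceq Q\preceq2I$ be a fixed matrix, and let $t\ge1$. For $\eta\in\{0,2\}^N$ put $\xi_i=\eta_iy_i-\mathbb Ey_i$, and call $\eta$ good for $y$ if*
$$\langle\xi,Q\xi\rangle\le24M^2(\operatorname{Tr}Q+4t).$$
*With probability at least $1-e^{-t}$ over $y$, the proportion of good masks is at least $e^{-38t}$.*

*Proof.* Let $P=\bigotimes_iP_i$ be the law of $y$, and let $\mathcal B$ be the set where the proportion is smaller. Suppose that $P(\mathcal B)>e^{-t}$.

From now on draw $y$ from $P(\cdot\mid\mathcal B)$, keeping the original centring constants in $\xi$. Let $q_i$ be the conditional density of $y_i$ given $y_1,\dots,y_{i-1}$, relative to $P_i$. The comparison of Hellinger distance with relative entropy and the chain rule give

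$$\sum_i\mathbb E\int(\sqrt{q_i}-1)^2dP_i\le\sum_i\mathbb E\int q_i\log q_i\,dP_i=\log\frac1{P(\mathcal B)}<t.\tag{10}$$

Put $\alpha_i=2\wedge q_i^{-1}$. Considering $q_i\ge\frac12$ and $q_i<\frac12$ separately, one checks that

$$q_i(\alpha_i-1)^2\le6(\sqrt{q_i}-1)^2,\qquad0\le1-q_i\alpha_i=(1-2q_i)_+\le2|\sqrt{q_i}-1|.\tag{11}$$

Given $y$, draw $\eta$ from the product law $\nu_y$ under which $\eta_i=2$ has probability $\alpha_i(y_1,\dots,y_i)/2$. Let $\nu$ be the uniform law on masks. Bounding relative entropy by $\chi^2$ in each coordinate, we get from (10) and (11)

$$\mathbb E\,\mathrm{KL}(\nu_y\|\nu)\le\sum_i\mathbb E(\alpha_i-1)^2\le6t.$$

Given $(y_j,\eta_j)_{j<i}$, the variable $y_i$ still has density $q_i$, because $\eta_j$ depends on $y$ only through $y_1,\dots,y_j$. Hence the conditional mean of $\xi_i$ is
$$\bar\xi_i=\int(q_i\alpha_i-1)\,y_i\,dP_i,$$
and its conditional variance is at most $2\int q_i\alpha_iy_i^2\,dP_i\le2M^2$. By Cauchy–Schwarz, (10) and (11), $\mathbb E\|\bar\xi\|^2\le4M^2t$. The coordinates of $\xi-\bar\xi$ are martingale differences, so

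$$\mathbb E\langle\xi,Q\xi\rangle\le2\,\mathbb E\langle\xi-\bar\xi,Q(\xi-\bar\xi)\rangle+4\,\mathbb E\|\bar\xi\|^2\le4M^2(\operatorname{Tr}Q+4t).$$

By Markov's inequality, some $y\in\mathcal B$ satisfies both
$$\mathrm{KL}(\nu_y\|\nu)\le18t\qquad\text{and}\qquad\int\langle\xi,Q\xi\rangle\,d\nu_y\le12M^2(\operatorname{Tr}Q+4t).$$
The set $\Gamma$ of masks good for this $y$ then has $\nu_y(\Gamma)\ge\frac12$. The data processing inequality gives
$$18t\ge\tfrac12\log\frac1{\nu(\Gamma)}-\log2.$$
Thus $\nu(\Gamma)\ge e^{-38t}$, which contradicts $y\in\mathcal B$. ∎

We can now compete with bounded functions. The passage from a leave-one-out bound to a confidence bound through a forward and a backward martingale is taken from [1]. The use of a quadratic term to absorb the martingale variances appears in [11].

**Proposition 4.** *Let $(x_i,y_i)_{i\le2n}$ be i.i.d. from a law satisfying (1), with risk $\mathcal E$ and regression function $f_\rho$. Let $h^b$ be the candidate built from this sequence with the mask $\eta^b$ and the parameter $\lambda$. Let $f\in\mathcal H$ satisfy $|f|\le R$ almost surely, where $R\ge M$. If $t\ge1$ and $J\ge e^{39t}$, then with probability at least $1-4e^{-t}$ some $b\le e^{39t}$ satisfies*

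$$\mathcal E(h^b)-\mathcal E(f)\le\tfrac52\max_k\langle f,\psi(T_k)f\rangle_{\mathcal H}+\frac{c_0}n\Big(M^2\max_k\operatorname{Tr}\phi(T_k)+R^2t\Big).$$

*The maxima are over $n<k\le2n$, and $c_0\ge1$ is an absolute constant.*

*Proof.* First fix $b$. The pairs $\zeta_i=(x_i,v_i)$, with $v_i=\eta^b_iy_i$, are i.i.d. For $n<k\le2n$ define

$$W_k=(g_k-f_\rho)^2(x_k)-(f-f_\rho)^2(x_k),\qquad V_k=(g_k-f)^2(x_k),\qquad Z_k=W_k+\tfrac1{12}V_k.$$

Then $|Z_k|\le5R\sqrt{V_k}\le10R^2$. With $\beta=1/(300R^2)$, the truncation in (9) is inactive and $\beta Z_k^2\le V_k/12$.

Apply (9) to $-Z_k$ with the natural filtration and $\tau=40t$. By convexity of the risk,

$$n\big(\mathcal E(h^b)-\mathcal E(f)\big)\le\sum_k\big(\mathcal E(g_k)-\mathcal E(f)\big)\le\sum_kZ_k+12000R^2t.\tag{12}$$

Let $\mathcal G_k$ be the $\sigma$-field of events in $\zeta_1,\dots,\zeta_{2n}$ that are invariant under permutations of the first $k$ terms. These fields increase as $k$ decreases. The base rule is symmetric in its training points, so $Z_k$ is $\mathcal G_{k-1}$-measurable. Applying (9) in the order $k=2n,\dots,n+1$ gives

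$$\sum_kZ_k\le\sum_k\mathbb E\big[W_k+\tfrac16V_k\mid\mathcal G_k\big]+12000R^2t.\tag{13}$$

With probability at least $1-2e^{-t}$, both (12) and (13) hold for all $b\le e^{39t}$.

Let $\mathbf K_k$ be the Gram matrix of $x_1,\dots,x_k$, let $S_k=\phi(\mathbf K_k/k)$, and let $\Delta_k$ be the diagonal part of $S_k$. The rule (3), trained on the first $k$ pairs with the $i$-th removed, predicts $[((S_k-\Delta_k)v)_i]_M$ at $x_i$. By exchangeability, the conditional expectation in (13) is therefore $1/k$ times the left side of Proposition 2, with $\mu_i=f_\rho(x_i)$ and $\mathbf f_i=f(x_i)$.

The vector $\mathbf f$ lies in the range of $\mathbf K_k$, which is the range of $S_k$. The singular value decomposition of the map $f\mapsto\mathbf f$ gives
$$k^{-1}\langle\mathbf f,(I-S_k)^2S_k^\dagger\mathbf f\rangle=\langle f,\psi(T_k)f\rangle_{\mathcal H}.$$
Pad the matrices with zeros to size $2n$, and put $Q=\frac1n\sum_k(S_k+\Delta_k)$. With $\xi_i^b=\eta_i^by_i-f_\rho(x_i)$, we obtain

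$$\mathcal E(h^b)-\mathcal E(f)\le\tfrac52\max_k\langle f,\psi(T_k)f\rangle_{\mathcal H}+\frac{12M^2\operatorname{Tr}Q+24\langle\xi^b,Q\xi^b\rangle+24000R^2t}n.$$

The matrix $Q$ depends only on the inputs. It satisfies $0\preceq Q\preceq2I$ and $\operatorname{Tr}Q\le2\max_k\operatorname{Tr}\phi(T_k)$. Apply Proposition 3 conditionally on the inputs. With probability at least $1-2e^{-t}$, one of the first $\lceil te^{38t}\rceil\le e^{39t}$ masks is good. That mask gives the claim. ∎

**Proposition 5.** *Let $x_1,\dots,x_{2n}$ be i.i.d. from a law bounded above by $2\rho_X$. With probability at least $1-e^{-t}$,*
$$\max_{n<k\le2n}\operatorname{Tr}\phi(T_k)\le A(18\mathcal N(\lambda)+t).$$

*Proof.* For $\lambda=0$ the trace is at most $\dim\mathcal H$. Let $\lambda>0$. The function $F(V)=\operatorname{Tr}[V(V+\lambda)^{-1}]$ depends only on the nonzero eigenvalues of $V$. It is subadditive on positive operators, since $(V+V'+\lambda)^{-1}\preceq(V+\lambda)^{-1}$.

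Let $P$ be the spectral projection of $T$ on $[\lambda,\infty)$, and let $P^\perp=I-P$. The Gram matrix of the $K_{x_i}$ is the sum of those of the $PK_{x_i}$ and of the $P^\perp K_{x_i}$. Using subadditivity first for these two matrices and then for rank-one operators,

$$F(T_k)\le\operatorname{rank}P+F(P^\perp T_kP^\perp)\le\operatorname{rank}P+\sum_{i\le2n}\Big(1\wedge\frac{\|P^\perp K_{x_i}\|_{\mathcal H}^2}{n\lambda}\Big).$$

We have $\operatorname{rank}P\le2\mathcal N(\lambda)$. The last sum has mean at most $4\operatorname{Tr}(P^\perp T)/\lambda\le8\mathcal N(\lambda)$. Apply (9) with $\beta=1$, and then (8). ∎

The mixing step exploits the curvature of the loss, as do the aggregation procedures of [2, 13]. An aggregation procedure under assumption (1) is given in [17]. We include a proof for our weighted version.

**Proposition 6.** *The system (4) is feasible. Conditionally on the candidates, with probability at least $1-2e^{-t}$,*
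$$\mathcal E(\hat f)\le\mathcal E(h_k)+\frac{512M^2}n\Big(\log\frac1{\pi_k}+t\Big)\quad\text{for every }k.$$

*Proof.* For a probability vector $q$ put $F(p,q)=\sum_{j,k}w_jq_kU_{jk}-\sum_{j,k}p_{jk}U_{jk}$. This function is affine in each argument, and $F(q\otimes q,q)=0$. The minimax theorem gives $\min_p\max_qF\le0$, which is feasibility.

Write $d_{jk}=\|h_j-h_k\|_\rho^2$, $\epsilon_j=128M^2\log(1/\pi_j)/n$ and $\epsilon=128M^2t/n$. Since
$$Z_{jk}=(h_j-h_k)\big(\tfrac98h_j+\tfrac78h_k-2y\big),$$
assumption (1) gives $\mathbb EZ_{jk}^2\le16M^2d_{jk}$. Apply (9) to $\pm Z_{jk}$ with $\beta=1/(128M^2)$ and $\tau=t-\log(\pi_j\pi_k)$. As $\sum_j\pi_j\le1$, with probability at least $1-2e^{-t}$ all pairs satisfy

$$-\epsilon_j-4\epsilon_k-\epsilon\le U_{jk}-\mathcal E(h_j)+\mathcal E(h_k)\le\tfrac14d_{jk}+\epsilon_j-2\epsilon_k+\epsilon.$$

Insert the lower bound on the left of (4) and the upper bound on the right. By the symmetry of $p$, the terms $\sum_jw_j\epsilon_j$ cancel, and

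$$\sum_jw_j\mathcal E(h_j)-\tfrac14\sum_{j,j'}p_{jj'}d_{jj'}\le\mathcal E(h_k)+4\epsilon_k+2\epsilon.$$

The left side equals $\sum_{j,j'}p_{jj'}\mathcal E\big((h_j+h_{j'})/2\big)$, which is at least $\mathcal E(\hat f)$ by convexity. ∎

It remains to remove the bound on the comparator. One of the subsamples avoids the region where the comparator is largest, as in random sample consensus [9]. The comparator's own loss on that region then pays for the term $R^2t/n$.

*Proof of Theorem 1.* Put $t=\log(10/\delta)$. We always have $\mathcal E(\hat f)-\mathcal E(f_\rho)\le4M^2$, so we may assume $17c_0t\le n$. Fix $f\in\mathcal H$ attaining the infimum in (6) within $M^2/m$, and put $\varepsilon=2c_0t/n\le\frac12$.

*First, we choose the region.* Append to each input an independent uniform coordinate, which the estimator ignores, so that ties can be broken. There are then a number $R_0\ge0$ and a set $X_0$ of probability exactly $\varepsilon$ such that $|f|\ge R_0$ on $X_0$ and $|f|\le R_0$ outside it. Let $\rho'$ be $\rho$ conditioned on $x\notin X_0$, with risk $\mathcal E'$. It has the same conditional laws of $y$, and $\rho'_X\le2\rho_X$.

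If $|h|\le M$, then on $X_0$ we have $(h-f_\rho)^2\le4M^2$ and $(f-f_\rho)^2\ge R_0^2/2-M^2$. Hence

$$\mathcal E(h)-\mathcal E(f)\le(1-\varepsilon)\big(\mathcal E'(h)-\mathcal E'(f)\big)+\varepsilon\big(5M^2-\tfrac12R_0^2\big).\tag{14}$$

*Second, we find a subsample that avoids it.* Let $I=\{i\le4n:x_i\in X_0\}$. By (9) with $\beta=1$, with probability at least $1-e^{-t}$,
$$|I|\le8n\varepsilon+t\le17c_0t\le n.$$
In that case each injection avoids $I$ with probability
$$\prod_{i=0}^{|I|-1}\frac{2n-i}{4n-i}\ge3^{-|I|}.$$
So, except on a further event of probability $e^{-t}$, the first injection avoiding $I$ has index $a\le\lceil t3^{17c_0t}\rceil$. We choose $c_1$ so that $J\ge\delta^{-c_1}$ exceeds both this number and $e^{39t}$.

*Third, we bound the risk.* Conditionally on $I$ and the injections, the subsample $\iota_a$ is i.i.d. with law $\rho'$ and independent of the masks. Apply Propositions 4 and 5 to it, with $R=R_0\vee M$, and use (8). With conditional probability at least $1-5e^{-t}$, some $j=(a,b,l)$ with $b\le e^{39t}$ satisfies

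$$\mathcal E'(h_j)-\mathcal E'(f)\le\tfrac52\lambda\|f\|_{\mathcal H}^2+\frac{c_0AM^2(18\mathcal N(\lambda)+2t)}n+\frac{c_0R_0^2t}n.$$

The last term equals $\varepsilon R_0^2/2$, so it cancels in (14). Therefore

$$\mathcal E(h_j)-\mathcal E(f)\le\tfrac52\lambda\|f\|_{\mathcal H}^2+\frac{c_0AM^2(18\mathcal N(\lambda)+12t)}n.$$

Finally, $\log(1/\pi_j)$ is at most an absolute constant times $t+\log l$, and $n\ge m/9$. Proposition 6 now gives (6), with $cA$ in place of $c$. The total failure probability is at most $9e^{-t}\le\delta$. ∎

## 5. Proof of Theorem 2

By rescaling the kernel we may take $\kappa=1$. Constants written $c'$ depend only on $r,s,A,B_r$ and may change from line to line.

When $r>\frac12$, the target has a representative $f_{\mathcal H}=T^{r-1/2}v$ in $\mathcal H$ with $\|v\|_{\mathcal H}\le C_r$. In particular $|f_{\mathcal H}|\le C_r$. For this case we need a sharper estimate of the first term in Proposition 4.

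**Proposition 7.** *There is an absolute constant $c_2\ge1$ with the following property. Let $r>\frac12$, $t\ge1$ and $c_2(t+\log m)/m\le\lambda\le1$. For inputs drawn i.i.d. from $\rho_X$, with probability at least $1-3e^{-t}$,*
$$\max_{n<k\le2n}\langle f_{\mathcal H},\psi(T_k)f_{\mathcal H}\rangle_{\mathcal H}\le c'C_r^2(\lambda^{2r}+t/n).$$

*Proof.* We use two published inequalities for independent centred summands $Y_i$.

(i) Suppose the $Y_i$ are self-adjoint Hilbert–Schmidt operators with $\|Y_i\|\le b$ and $\sum_i\mathbb EY_i^2\preceq V$. Then, for $u\ge\|V\|^{1/2}+b/3$,
$$\mathbb P\Big(\Big\|\sum_iY_i\Big\|>u\Big)\le\frac{8\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{u^2/2}{\|V\|+bu/3}\Big).$$
This is [21, Theorem 7.7.1] applied with both signs. It passes to operators by finite-dimensional compression, as in [16].

(ii) Suppose $Y_1,\dots,Y_N$ take values in a Hilbert space and $\|Y_i\|\le b$. Then [18, Theorem 3.5]
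$$\mathbb P\Big(\max_{k\le N}\Big\|\sum_{i\le k}Y_i\Big\|>u\Big)\le2e^{-u^2/(2Nb^2)}.$$

Apply (i) with $u=\frac12$ and $b=1/(\lambda k)$ to
$$Y_i=k^{-1}(T+\lambda)^{-1/2}(K_{x_i}\otimes K_{x_i}-T)(T+\lambda)^{-1/2},\qquad i\le k.$$
We may take $V=bV_0$, where $V_0$ is $T(T+\lambda)^{-1}$ with one largest eigenvalue raised to $1$. Then $\|V_0\|=1$ and $\operatorname{Tr}V_0\le2/\lambda$. The failure probability, summed over $k$, is at most $16n\lambda^{-1}e^{-3\lambda n/28}$. This is at most $e^{-t}$ if $c_2$ is large enough, and the condition on $u$ then holds as well.

Apply also (ii) to $K_{x_i}\otimes K_{x_i}-T$ in the Hilbert–Schmidt norm, with $b=2$. With probability at least $1-3e^{-t}$ we obtain, for all $n<k\le2n$,

$$\tfrac12(T+\lambda)\preceq T_k+\lambda\preceq\tfrac32(T+\lambda),\qquad\|T_k-T\|\le4\sqrt{t/n}.$$

Put $\Omega_z=(T_k+\lambda)^{-z}(T+\lambda)^z$. The Löwner–Heinz inequality gives $\|\Omega_z\|\le\sqrt2$ for $|z|\le\frac12$. If $\frac12<z\le r-\frac12$, then $r>1$, and
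$$\Omega_z-\Omega_{z-1}=(T_k+\lambda)^{-z}(T-T_k)(T+\lambda)^{z-1}$$
has norm at most $2^r\lambda^{-r}\|T-T_k\|$. Telescoping over at most $r$ steps gives
$$\|\Omega_{r-1/2}\|\le\sqrt2+4r2^r\lambda^{-r}\sqrt{t/n}.$$

By (8) and the definition of $B_r$, we have $\psi(\sigma)\le4^rB_r^2\lambda^{2r}(\sigma+\lambda)^{1-2r}$. Hence the quadratic form in the statement is at most $4^rB_r^2C_r^2\lambda^{2r}\|\Omega_{r-1/2}\|^2$. ∎

*Proof of Theorem 2.* Put $t=\log(10/\delta)$ and

$$\lambda_*=\Big(\frac{M^2D_s^2}{C_r^2m}\Big)^{1/(2r+s)},\qquad\lambda_{\min}=\begin{cases}2^{1-m}&\text{if }r\le\frac12,\\c_2(t+\log m)/m&\text{if }r>\frac12,\end{cases}$$

with $\lambda_*=\infty$ if $C_r=0$. If $\lambda_{\min}>1$, then $t/m$ is bounded below by an absolute constant, and the trivial bound $4M^2$ suffices.

Otherwise $\lambda_{\min}^{2r}\le c't/m$. Let $\lambda=\lambda_l$ be the smallest member of the list that is at least $1\wedge(\lambda_*\vee\lambda_{\min})$. It is at most twice this number. We claim that, with probability at least $1-\delta$,

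$$\mathcal E(\hat f)-\mathcal E(f_{\mathcal H})\le c'\Big[C_r^2\lambda^{2r}+M^2\frac{\mathcal N(\lambda)+\log l}m+(M^2+C_r^2)\frac tm\Big].\tag{15}$$

*Case $r\le\frac12$.* The spectral theorem gives
$$\inf_{f\in\mathcal H}\{\mathcal E(f)+\lambda\|f\|_{\mathcal H}^2\}-\mathcal E(f_{\mathcal H})=\lambda\langle f_{\mathcal H},(L_K+\lambda)^{-1}f_{\mathcal H}\rangle_\rho\le C_r^2\lambda^{2r}.$$
So (15) follows from (6), which was proved for all admissible methods.

*Case $r>\frac12$.* Apply Propositions 4, 5 and 7 to the subsample $\iota_1$, with $f=f_{\mathcal H}$ and $R=M\vee C_r$. Then apply Proposition 6. This gives (15), with total failure probability at most $10e^{-t}=\delta$.

To conclude, note that
$$C_r^2\lambda^{2r}\le c'\big[C_r^{2(1-\theta)}(M^2D_s^2/m)^\theta+C_r^2t/m\big].$$
If $\lambda_*\le1$, then $\mathcal N(\lambda)+\log l\le c'D_s^2\lambda^{-s}\le c'D_s^2\lambda_*^{-s}$. If $\lambda_*>1$, then $\lambda=1$ and $l=1$, so $\mathcal N(\lambda)+\log l\le1$. In both cases (15) implies (7). ∎

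## 6. Proof of Proposition 1

(a) Put $\lambda=m^{-1/(2r+s)}$, $d=\lfloor\lambda^{-s}\rfloor$ and $\epsilon=\frac14\sqrt{d/m}\le\lambda^r/4$. Let $\rho_X$ be uniform on the points $\sqrt{d\lambda}\,e_j$, $j\le d$. At each point let $y=\pm1$ have mean $\epsilon$ or $-\epsilon$, with the $d$ signs chosen uniformly at random.

Then $f_{\mathcal H}=f_\rho$, $C_r\le1$, and $\mathcal N(u)=d\lambda/(\lambda+u)\le u^{-s}$. Unlabelled examples carry no information on the signs. Flipping one sign gives a sample law at relative entropy at most
$$\frac md\cdot\frac{4\epsilon^2}{1-\epsilon^2}\le\frac4{15}.$$
By Pinsker's inequality, each sign is misjudged with probability at least $\frac14$. Hence at least $d/8$ signs are misjudged with probability at least $\frac17>\delta$. On that event the excess risk is at least $\epsilon^2/8\ge m^{-\theta}/256$.

Next use the single input $e_1$ and $\epsilon^2=\log(1/\delta)/(16m)$. The two sample laws have relative entropy at most $\frac4{15}\log(1/\delta)$. By the Bretagnolle–Huber inequality, under one of them the sign is misjudged with probability at least $\frac14\delta^{4/15}>\delta$. The excess risk is then at least $\epsilon^2$. The larger of the two bounds gives (a).

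(b) Put $\varepsilon=1/(2m)$. Let $\rho_0$ be the point mass at $(\sqrt\varepsilon\,e_1,\varepsilon^r)$. Let $\rho_1$ give this point mass $1-\varepsilon$ and give $(e_1,0)$ mass $\varepsilon$. Under both laws $T$ has rank one, $\|T\|\ge\varepsilon$ and $\|f_{\mathcal H}\|_\rho\le\varepsilon^r$, so both belong to $\mathcal P$.

At $\sqrt\varepsilon\,e_1$ the two targets take the values $\varepsilon^r$ and $\varepsilon^r(1-\varepsilon)/(2-\varepsilon)\le\varepsilon^r/2$. Under $\rho_1$, the sample coincides with that of $\rho_0$ with probability at least $\frac12$. So under one of the two laws, with probability at least $\frac14$, the estimator errs by at least $\varepsilon^r/4$ at a point of mass at least $\frac12$. ∎

## References

1. I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023.
2. J.-Y. Audibert. Progressive mixture rules are deviation suboptimal. NIPS, 2007.
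3. K. Azoury, M. Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Mach. Learn.* 43, 2001.
4. A. Caponnetto. Optimal rates for regularization operators in learning theory. MIT CSAIL technical report, 2006.
5. A. Caponnetto, E. De Vito. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7, 2007.
6. A. Caponnetto, Y. Yao. Cross-validation based adaptation for regularization operators in learning theory. *Anal. Appl.* 8, 2010.
7. O. Catoni. Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48, 2012.
8. S. Fischer, I. Steinwart. Sobolev norm learning rates for regularized least-squares algorithms. *JMLR* 21, 2020.
9. M. Fischler, R. Bolles. Random sample consensus. *Comm. ACM* 24, 1981.
10. J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. System Sci.* 64, 2002.
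11. D. van der Hoeven, N. Zhivotovskiy, N. Cesa-Bianchi. High-probability risk bounds via sequential predictors. arXiv:2308.07588, 2023.
12. K.-S. Jun, A. Cutkosky, F. Orabona. Kernel truncated randomized ridge regression: optimal rates and low noise acceleration. NeurIPS, 2019.
13. G. Lecué, P. Rigollet. Optimal learning with Q-aggregation. *Ann. Statist.* 42, 2014.
14. J. Lin, A. Rudi, L. Rosasco, V. Cevher. Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces. *Appl. Comput. Harmon. Anal.* 48, 2020.
15. K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory* 32, 1986.
16. S. Minsker. On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127, 2017.
17. J. Mourtada, T. Vaškevičius, N. Zhivotovskiy. Distribution-free robust linear regression. *Math. Stat. Learn.* 4, 2021; arXiv:2102.12919.
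18. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.
19. O. Shamir. The sample complexity of learning linear predictors with the squared loss. *JMLR* 16, 2015.
20. I. Steinwart, D. Hush, C. Scovel. Optimal rates for regularized least squares regression. COLT, 2009.
21. J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 2015.
22. V. Vovk. Competitive on-line statistics. *Int. Statist. Rev.* 69, 2001.
23. C. Wang. On the optimality of random features under general conditions: misspecified cases and robust learning. arXiv:2610.18333, 2026.
24. H. Zhang, Y. Li, Q. Lin. On the optimality of misspecified spectral algorithms. *JMLR* 25, 2024.
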